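\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithmic, algorithm}
\usepackage{enumerate}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Poi}{Poi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Unknown Out-Degrees for Stable Linear Gossip in Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized averaging and optimization in time-varying directed networks whose $N$ nodes do not know their out-degree.
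The known exact gossip method for this setting attaches to every message a dictionary with one entry per node.
We prove that stable linear methods with a constant number of variables per node need almost all of this overhead to converge quickly, even if each node hears a uniformly random node in every round.
Here, stable means that $T$ rounds amplify perturbations by at most a polynomial in $T$.
With headers of $N^{1-\delta}$ bits, used in any way that does not depend on the data, the worst-case averaging error is $\Omega(1/\sqrt{T})$ for all $T$ up to a power of $N$.
Uncorrected gossip already attains this order once $T \geq 2\lceil \log_2 N\rceil$.
On the same network, error $1/N$ takes $\mathcal{O}(\log N)$ rounds if out-degrees are known, and polylogarithmically many rounds with a dictionary algorithm that uses $N$-bit headers.
For quadratic costs, in the range of the lower bound, data heterogeneity contributes to the squared error at the same order $1/(NT)$ as gradient noise.
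\end{abstract}

\section{Introduction}
A decentralized optimization algorithm lets $N$ nodes, each with a private cost $f_n \colon \R^d \to \R$, minimize
\begin{equation} \label{eq:objective}
    f(x) \coloneqq \frac{1}{N}\sum_{n=1}^N f_n(x)
\end{equation}
by exchanging messages with their neighbors.
In sensor fields and robotic swarms, these messages are often broadcasts that nobody acknowledges.
The links are then directed, they change with time, and a transmitter cannot tell how many nodes heard it.
The difficulty already appears for $f_n(x) = \frac12\norm{x-a_n}^2$, where minimizing \eqref{eq:objective} amounts to averaging the vectors $a_n$.

Gossip methods for \eqref{eq:objective} go back to \cite{tsitsiklis}.
When out-degrees are known, Push-Sum \cite{kempe} computes averages with one extra scalar per message, and it extends to optimization over time-varying digraphs \cite{nedic_olshevsky,diging}.
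When they are unknown, nodes can only form row-stochastic combinations, which converge to a weighted average.
The resulting deviation was quantified for several randomized schemes in \cite{fagnani,frasca}.
On a fixed graph, nodes can learn the weights by gossiping an $N$-entry dictionary, either in every round \cite{mai,xi} or only during a warm-up period, as in the DT-GO algorithm of Ortega and Jafarkhani \cite{dtgo}.
After its warm-up, DT-GO sends nothing but models, and the network affects only the higher order terms of its rate.
Its time-varying analysis \cite{dtgo_tv} assumes that all gossip matrices share the same limiting weights.
Liang, Song and Yuan \cite{pulm} removed this assumption with the PULM protocol, at the cost of carrying an $N$-entry dictionary in every message.

This leaves a basic question: can a gossip method keep short messages when the weights really change?
The existing impossibility results do not answer it for well-connected networks.
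Hendrickx and Tsitsiklis \cite{hendrickx} treat deterministic nodes without identifiers.
Kuhn and Oshman \cite{kuhn} prove polynomial lower bounds for all protocols, but they use two-party communication arguments on networks built around a narrow cut.

In this paper, we give a negative answer for stable linear methods, on networks that have no such cut.
Suppose that each node hears one uniformly random node per round and stores $\mathcal{O}(1)$ linear combinations of the inputs.
Nodes may have identifiers, random bits, and unlimited computation and memory for choosing their coefficients, but these choices may not depend on the data.
We prove the following.
\begin{itemize}
    \item Without out-degrees, if headers have at most $N^{1-\delta}$ bits and perturbations grow at most polynomially in $T$, the error is $\Omega(1/\sqrt T)$ until $T$ reaches a power of $N$ (Theorem~\ref{th:main}). Plain gossip matches this for $T \geq 2\lceil\log_2 N\rceil$ (Proposition~\ref{prop:plain}).
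    \item One bit of out-degree information per round gives error $\epsilon$ in $\mathcal{O}(\log(N/\epsilon))$ rounds (Proposition~\ref{prop:push}).
    \item Without out-degrees, a dictionary with $k$ entries gives error $\epsilon$ in $\mathcal{O}((N/k)\log^2 N\log(1/\epsilon))$ rounds (Proposition~\ref{prop:dict}).
\end{itemize}
Within this class, reaching error $1/N$ with short headers therefore takes logarithmic time with out-degrees and polynomial time without them.
Reaching it in $N^{o(1)}$ rounds without out-degrees requires $N^{1-o(1)}$ header bits, which is nearly the size of a full dictionary.
The overhead matters when $N$ is large compared with $d$.
To our knowledge, these are the first lower bounds of this kind on a network without a bottleneck.

\section{Setup and proposed algorithm}
\subsection{Problem setup}
We assume $N \geq 10$ throughout.
In round $t = 1,\ldots,T$, every node broadcasts a message, and Node $n$ receives the message and the identifier of one node $p_t(n)$, possibly itself.
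Senders learn nothing about who heard them.
\begin{definition}[Spread network]
    The network is \emph{$\chi$-spread} if the variables $p_t(n)$ are independent and $q_t(n,m) \coloneqq \Prob[p_t(n) = m] \leq \chi/N$ for all $t,n,m$.
    For $\chi=1$, we call it the \emph{uniform network}.
\end{definition}
For example, a network in which each node listens to a random in-neighbor in a fixed digraph of minimum in-degree $N/\chi$ is $\chi$-spread.
The lower bound holds on every spread network.
The upper bounds are for the uniform one.

\subsection{Decentralized averaging}
Node $n$ has an input $a_n \in \R$.
Vector inputs are handled coordinatewise with the same coefficients.
A message consists of real numbers, sent with infinite precision, and a header of $B$ bits.
The \emph{history} $\sigma_n(t)$ lists $n$, followed by the identifiers and headers that Node $n$ received in rounds $1,\ldots,t$.
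\begin{definition}[Linear protocol]
    Node $n$ holds $S$ \emph{registers} $y_n(t) \in \R^S$, with $y_n(0) = (a_n,0,\ldots,0)$.
    In round $t$, it broadcasts $y_n(t-1)$ and a header that is an arbitrary function of $\sigma_n(t-1)$.
    It then sets
    \begin{equation} \label{eq:update}
        y_n(t) = A_n(t)\, y_n(t-1) + A'_n(t)\, y_{p_t(n)}(t-1),
    \end{equation}
    where the $S\times S$ matrices $A_n(t)$ and $A'_n(t)$ are arbitrary functions of $\sigma_n(t)$.
    Its output is the last register of $y_n(T)$.
    All these functions may depend on the law of the network, and on random seeds that are independent of the links and inputs.
\end{definition}
An output has the form $\sum_m w_m a_m$, where the weights $w \in \R^N$ depend on the links.
Its \emph{error} is
\[
    \Err \coloneqq \norm{w - \one/N}_1 ,
\]
which is the largest deviation from the true average over inputs in $[-1,1]$.
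We write \eqref{eq:update} in matrix form as $Y(t) = W(t)Y(t-1)$, with $Y(t) \in \R^{NS}$, and use $\norm{\cdot}_\infty$ for the largest absolute row sum of a matrix.
\begin{definition}[Stable run] \label{def:stable}
    A run is \emph{$\Gamma$-stable}, for $\Gamma \geq 1$, if for all $t' \leq t$ and all $n$:
    \begin{enumerate}[(i)]
        \item $\norm{W(t)\cdots W(t')}_\infty \leq \Gamma$;
        \item the matrices $A_n(t)$, $A'_n(t)$ and $A_n(t)\cdots A_n(1)$ have $\infty$-norm at most $\Gamma$.
    \end{enumerate}
\end{definition}
In words, neither the network nor a single node's own recursion amplifies a perturbation by more than $\Gamma$.
Updates by convex combinations are $1$-stable, whatever rule selects the weights.
If nodes also add a multiple of their input, with a coefficient of size at most $b$ in each round, the run is $(1+bT)$-stable.
Negative coefficients are allowed.

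\subsection{Algorithm design}
Algorithm~\ref{alg:dict} trades header size for time.
It serves the nodes in groups of at most $k$.
For each $j$ in the current group, the entry $dict[j]$ at a node equals $Nw_j-1$, where $w_j$ is the weight of $a_j$ in that node's variable $y$.
Node $j$ reads its own entry and injects a correction, which the network then mixes.
The idea that a node repairs its own weight comes from PULM \cite{pulm}.
Here the correction is $N$ times larger and is applied once per mixing time, so that it repairs the weight at all nodes at once.

\begin{algorithm}[t]
    \caption{Dictionary feedback at Node $n$}\label{alg:dict}
    \begin{algorithmic}[1]
        \STATE $y \gets 0$. Fix a partition into $\lceil N/k\rceil$ groups of size $\leq k$.
        \FOR{each group}
        \STATE $dict[j] \gets -1$ for every $j$ in the group.
        \FOR{$r$ epochs}
        \IF{$n$ is in the group}
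        \STATE $y \gets y - dict[n]\, a_n$.
        \STATE $dict[n] \gets (1-N)\, dict[n]$.
        \ENDIF
        \FOR{$\lceil \log_2 N\rceil$ phases}
        \STATE Broadcast $(y, dict)$ for $h$ rounds.
        \STATE $(y,dict) \gets$ mean of the $h$ received pairs.
        \ENDFOR
        \ENDFOR
        \ENDFOR
        \STATE Output $y$.
    \end{algorithmic}
\end{algorithm}

\subsection{Incorporating delays}
Our lower bound does not need delays, but it survives them.
Suppose that each link and round has a delay of at most $\tau$, fixed in advance.
In the spirit of the virtual nodes of \cite{dtgo}, let each node store and broadcast its last $\tau+1$ messages, and let the receiver use the one that the delay prescribes.
This is a linear protocol without delays, with $(\tau+1)S$ registers and $(\tau+1)B$ header bits.
Theorem~\ref{th:main} applies to it, with stability understood for the enlarged registers.

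\section{Performance bounds and proof of the lower bound}
We first give the three upper bounds, all on the uniform network.
We then prove the main theorem.

\subsection{Case with out-degrees}
The next result adapts the Push-Sum argument of \cite{kempe}.
\begin{proposition} \label{prop:push}
    Suppose that, before each broadcast, every node learns whether it will have exactly one listener.
    For $\epsilon \in (0,1)$, there is a $1$-stable protocol with $S=1$ and $B,T = \mathcal{O}(\log(N/\epsilon))$ for which all nodes have $\Err \leq \epsilon$ with probability at least $1-2/N$.
\end{proposition}
\begin{IEEEproof}
    Each node starts with mass one.
    A node with exactly one listener hands it half of its mass, and the listener takes the mass-weighted average of the two registers.
    After $L$ rounds, masses are dyadic numbers with $L+\mathcal{O}(\log N)$ bits.

    Let $e_j(n)$ be the mass of Node $n$ times the deviation from $1/N$ of the weight of $a_j$ in its register.
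    The vector $e = e_j$ sums to zero.
    If $b_n$ indicates that Node $n$ has exactly one listener, a round maps $e(n)$ to
    \[
        e'(n) = (1-b_n/2)\,e(n) + b_{p(n)}\,e(p(n))/2 .
    \]
    The square terms of $\norm{e'}_2^2$ have expectation $(1-\E b_1/2)\norm{e}_2^2$, and $\E b_1 \geq \exp(-1)$.
    By symmetry, the cross terms have expectation $\gamma\sum_{n\neq m}e(n)e(m) + \gamma'\norm{e}_2^2$, with $\gamma \geq 0$ and $\gamma' \leq 1/(2N)$.
    The sum over $n\neq m$ equals $-\norm{e}_2^2$, so $\E\norm{e'}_2^2 \leq \frac78\norm{e}_2^2$.

    A node of largest mass has mass at least one.
    Its error therefore satisfies $\E\Err^2 \leq N\sum_j\E\norm{e_j}_2^2 \leq N^2(7/8)^L$.
    For a suitable $L = \mathcal{O}(\log(N/\epsilon))$, all such nodes have error at most $\epsilon$ with probability $1-1/N$.
    From then on, nodes copy any received register that has a larger mass than their own, together with that mass.
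    A value spread by uniform pulls reaches every node in $\mathcal{O}(\log N)$ rounds with probability $1-1/N$ \cite{karp,doerr}.
\end{IEEEproof}

\subsection{Case without out-degrees}
\begin{proposition} \label{prop:plain}
    For $T \geq 2\lceil\log_2N\rceil$, there is a $2$-stable linear protocol with $S=2$ and $B=0$ such that $\E\Err \leq 3/\sqrt T$ at every node.
\end{proposition}
\begin{IEEEproof}
    Let $L = \lceil T/2\rceil$.
    In each round, Node $n$ averages its estimate with the received one.
    In the first $L$ rounds, it also adds $a_n/L$.
    The output weights are $w = \frac1L\sum_{t=1}^L c_t$, where $c_T$ is the indicator of the output node and
    \[
        c_{t-1}(m) = \tfrac12 c_t(m) + \tfrac12\textstyle\sum_{n:\,p_t(n)=m}c_t(n).
    \]
    Put $e_t = c_t-\one/N$.
    Given the links after round $t$, the vector $e_{t-1}$ has mean $e_t/2$ and total variance at most $\frac14\norm{c_t}_2^2 = \frac14(\norm{e_t}_2^2+1/N)$.
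    Hence $\E\norm{e_t}_2^2 \leq 2^{t-T}+\frac{1}{2N} \leq \frac{3}{2N}$ for $t \leq L$.
    Also, $\E\langle e_{t'},e_t\rangle = 2^{t'-t}\,\E\norm{e_t}_2^2$ for $t' \leq t$.
    Summing gives $\E\norm{w-\one/N}_2^2 \leq 9/(NT)$, and Cauchy--Schwarz finishes the proof.
\end{IEEEproof}

\begin{proposition} \label{prop:dict}
    For $1\leq k\leq N$, $r \geq 1$ and a suitable $h = \mathcal{O}(\log N)$, Algorithm~\ref{alg:dict} is a linear protocol with $S=3$ and $T = \mathcal{O}((N/k)\,r\log^2N)$.
    With probability at least $1-2T/N^3$, its headers fit in $\mathcal{O}(kr\log^2N)$ bits, its run is $(T+2)$-stable, and all nodes have $\Err \leq (9/16)^r$.
\end{proposition}
\begin{IEEEproof}
    The registers hold $a_n$, $y$ and a running sum.
    Let $c$ be a probability row vector with entries at most $a$, so that $a \geq 1/N$.
    Multiply $c$ by the mixing matrix of one phase.
    Each entry of the product is a sum of independent terms in $[0,a/h]$, with total mean $1/N$.
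    By Bernstein's inequality, for a suitable $h=\mathcal{O}(\log N)$, it is within $a/32$ of $1/N$ except with probability $2N^{-6}$.
    Apply this to each row of an epoch's mixing matrix $P$, from the last phase to the first.
    Except with probability $2N^{-3}$, all entries of $P$ are within $1/(16N)$ of $1/N$.
    Assume that this holds in every epoch.

    Fix $j$ in the current group, and let $e(n)$ be the value of $dict[j]$ at Node $n$.
    An epoch maps $e(n)$ to $(Pe)(n) - NP_{nj}e(j)$.
    Let $u = \norm{e}_\infty$ and $v = \max e-\min e$.
    The new values satisfy $u' \leq v+u/16$ and $v' \leq v/16+u/8$, so
    \[
        u'+2v' \leq \tfrac{9}{16}(u+2v).
    \]
    Initially $u+2v=1$, so $u \leq (9/16)^r$ after $r$ epochs.
    Later groups act on the weights of $a_j$ only through row-stochastic matrices, which preserve this bound.

    Every injection has a coefficient of size at most one, which gives stability.
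    Dictionary entries have size at most $N$ and are multiples of $h^{-r\lceil\log_2N\rceil}$, which gives the header size.
\end{IEEEproof}

\subsection{The lower bound}
Our main result shows that, with short headers, no correction improves on the order in Proposition~\ref{prop:plain}.
\begin{theorem} \label{th:main}
    There is an absolute constant $C$ with the following property.
    Consider a $\chi$-spread network and a linear protocol with $S$ registers and $B$-bit headers.
    Let $T \geq 1$ and $\Gamma\geq1$ satisfy
    \begin{equation} \label{eq:range}
        (2\chi S\Gamma T)^{CS}\,(B+\ln N)\ln N \leq N .
    \end{equation}
    Then, for every output node, and with $c_0 = 1/20000$,
    \[
        \Prob\Big[\text{the run is $\Gamma$-stable and } \Err \leq \frac{c_0}{\sqrt T}\Big] \leq e^{-N/100}.
    \]
\end{theorem}
The probability is small enough for a union bound over $2^{N/200}$ protocols.
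Thus, it does not help to give all nodes $N/200$ bits of common advice computed from all past and future links.

The proof runs the protocol backwards.
A node collects its weight from its listeners, so this weight should behave like a compound Poisson sum with $\mathcal{O}(T)$ terms.
Such a sum cannot be concentrated more tightly than $1/\sqrt T$.
The obstacle is that headers soon depend on the whole network, and could coordinate the listeners.
We show that the joint law of all weights is nevertheless dominated by a small number of product measures.
Domination of this kind is familiar from nonlinear large deviations \cite{chatterjee}, and our Lemma~\ref{lem:decouple} is related to the approximate independence of permutation mixtures \cite{han}.
The two lemmas that we need are proved after the theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: Reductions and parameters.}
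Fix the random seeds.
Extend the protocol arbitrarily to all formal histories, whether or not they can occur.
Item (ii) of Definition~\ref{def:stable} depends only on a node's history.
Modify the protocol so that a node uses $A = A' = 0$ from the first round in which it would violate that item.
Stable runs are unchanged, and (ii) now holds along every history.
We write $A(\sigma)$ and $A'(\sigma)$ for the matrices used at history $\sigma$.
For each length less than $T$, there are at most $H \coloneqq (N2^B)^T$ histories.

Let $\Lambda = 2\chi S\Gamma T \geq 2$, and set
\begin{gather*}
    \rho = \frac{1}{70\sqrt T},\qquad R = \Big\lceil \frac{512\,S\Gamma T}{\rho}\Big\rceil,\\
    M = \lceil \Lambda^{C_1}\rceil,\qquad \varepsilon = \frac{3R\Gamma}{M},
\end{gather*}
where $C_1$ is a large absolute constant.
Define
\begin{align*}
    \mathcal M &= \{\xi\in\Z^{S+1} : \norm{\xi}_1 \leq M\},\\
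    \mathcal U &= \{\xi\in\Z^{S+1} : \norm{\xi}_\infty \leq \Gamma M\},
\end{align*}
and let $\mathcal V$ consist of the elements of $\mathcal U$ whose last coordinate is one.
Finally, put
\[
    Q = |\mathcal U|,\quad \eta = \frac{1}{1000\,TQ},\quad K = \Big\lceil \frac{2\chi^2}{\eta^{4}}\ln(8NQ)\Big\rceil .
\]
We have $R \leq \Lambda^{18}$ and $\ln(2/\eta) = \mathcal{O}(C_1S\ln\Lambda)$.
We can therefore fix $C_1$ so that $3\varepsilon T\ln(2/\eta) \leq 1/300$, which also gives $\varepsilon \leq 1/64$.
Then $Q$ and $1/\eta$ are at most $\Lambda^{\mathcal{O}(S)}$.
For $C$ large enough, \eqref{eq:range} implies $M<N$ and
\begin{equation} \label{eq:params}
    TK\ln(H^2Q) \leq \frac{N}{300},\qquad 2\chi(2+\ln N) \leq \eta^2N .
\end{equation}

\emph{Step 2: Backward marks.}
A \emph{mark} is a pair $\xi = (z,j) \in \Z^S\times\Z$.
Let $[\cdot]$ denote coordinatewise rounding toward zero, and define
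\[
    F(\sigma,\xi) = \big([A(\sigma)^\top z],\,j\big),\qquad F'(\sigma,\xi) = \big([A'(\sigma)^\top z],\,1\big).
\]
For $\xi\in\mathcal M$, these lie in $\mathcal U$ and $\mathcal V$, respectively.
At time $T$, all marks are zero, except that the coordinate of the output register equals $RN$.
Earlier marks $\xi_n(t) = (z_n(t),j_n(t))$ are given by $\xi(t-1) = \Phi_t(\xi(t))$, where
\begin{equation} \label{eq:backward}
    \Phi_t(\xi)_m = F(\sigma_m(t),\xi_m) + \sum_{n:\,p_t(n)=m}F'(\sigma_n(t),\xi_n).
\end{equation}
Thus $j_m(t)$ counts the times that Node $m$ is heard after round $t$, and $\sum_m j_m(t) \leq NT$.
Also, $z(t-1)$ equals $W(t)^\top z(t)$ up to a rounding error of $\ell_1$-norm at most $2SN$.
On a stable run, these errors accumulate to at most $2SNT\Gamma$.
Writing $z_n^1$ for the first coordinate of $z_n$, we obtain
\begin{equation} \label{eq:marks-error}
    \frac1N\sum_{n=1}^N\Big|\frac{z^1_n(0)}{R}-1\Big| \leq \Err + \frac{\rho}{256}.
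\end{equation}
Let $E_t$ be the event that $\sum_n\norm{\xi_n(t')}_1 \leq 3R\Gamma N$ for all $t' \geq t$.
The same estimate shows that stable runs satisfy $E_0$.

Let $\bar\xi(t)$ be $\xi(t)$ with every mark outside $\mathcal M$ replaced by zero.
On $E_t$, at most $\varepsilon N$ marks are replaced.
Both $\bar\xi(t)$ and $E_t$ are determined by the histories at time $t$ and the links of later rounds.

\emph{Step 3: Domination by product measures.}
A compound Poisson variable with intensity $\beta$ on $\mathcal V$ is a sum $\sum_v\nu_v v$, where the $\nu_v$ are independent Poisson variables with means $\beta(v)$.
For a history $\sigma$ of length $t$, consider recursions
\begin{equation} \label{eq:reference}
    \omega_T = 0,\quad \omega_{s-1} = F(\sigma^{s},\omega_{s}) + V_{s},\quad s = T,\ldots,t+1.
\end{equation}
Here $\sigma^{t+1},\ldots,\sigma^T$ are any fixed successive extensions of $\sigma$, and the $V_s$ are any independent compound Poisson variables on $\mathcal V$.
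Let $\mathcal C_t(\sigma)$ be the set of finite mixtures of the resulting laws of $\omega_t$.

A \emph{kernel} $g$ assigns a measure $g(\cdot|\sigma)$ on $\mathcal M$ to each history $\sigma$ of a given length.
Put $\Delta = 3\eta Q+3\varepsilon\ln(2/\eta)$.
We claim that, for each $t$, there is a family $\mathcal G_t$ of at most $(H^2Q)^{K(T-t)}$ kernels with two properties.
\begin{enumerate}[(a)]
    \item Every $g(\cdot|\sigma)$ is at most the sum of a law in $\mathcal C_t(\sigma)$ and a measure of mass at most $3\eta Q(T-t)$.
    \item For all histories $\sigma_1,\ldots,\sigma_N$ of the nodes at time $t$, and all $\xi\in\mathcal M^N$,
    \begin{multline*}
        \Prob[\bar\xi(t)=\xi,\ E_t \mid \sigma_1,\ldots,\sigma_N]\\
        \leq e^{\Delta N(T-t)}\sum_{g\in\mathcal G_t}\prod_{n=1}^N g(\xi_n|\sigma_n).
    \end{multline*}
\end{enumerate}
The family does not depend on $\sigma_1,\ldots,\sigma_N$.
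By (a), all these measures have mass at most $1.003$.

Since $RN>M$, we have $\bar\xi(T)=0$.
The point mass at zero therefore proves the claim for $t=T$.
Assume the claim for $t$, and fix the histories $\sigma_1,\ldots,\sigma_N$ at time $t-1$.
Let $\psi(\sigma,\sigma')$ be the extension of $\sigma$ obtained by hearing a node with history $\sigma'$.
Later links are independent of $p_t$, so (b) gives
\begin{multline} \label{eq:joint}
    \Prob[p_t=p,\ \bar\xi(t)=\xi,\ E_t\mid\sigma_1,\ldots,\sigma_N] \leq e^{\Delta N(T-t)}\\
    \times\sum_{g\in\mathcal G_t}\prod_{n=1}^N q_t(n,p(n))\,g\big(\xi_n|\psi(\sigma_n,\sigma_{p(n)})\big).
\end{multline}

Fix $g$.
Let $\kappa(\cdot,\cdot|\sigma,\sigma')$ be the image of $g(\cdot|\psi)$ under the map $\xi\mapsto(F(\psi,\xi),F'(\psi,\xi))$, where $\psi = \psi(\sigma,\sigma')$.
Each node $n$ then keeps a part $u_n\in\mathcal U$ and passes a part $v_n\in\mathcal V$ to $p(n)$.
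By \eqref{eq:backward}, the new mark of Node $m$ is $u_m+\sum_v\nu_{m,v}v$, where $\nu_{m,v}$ counts the nodes that pass $v$ to $m$.

Apply Lemma~\ref{lem:decouple} to $\kappa$.
For each pair $(\alpha,\beta)$ that it supplies, let $g'(\cdot|\sigma)$ be the convolution of $\alpha(\cdot|\sigma)$ with the compound Poisson law of intensity $\beta(\cdot|\sigma)$.
Summing \eqref{eq:joint} and \eqref{eq:decouple}, we find that for every $\xi'$,
\begin{multline*}
    \Prob[\Phi_t(\bar\xi(t))=\xi',\ E_t\mid\sigma_1,\ldots,\sigma_N]\\
    \leq e^{\Delta N(T-t)+3\eta QN}\sum_{g'}\prod_{n=1}^N g'(\xi'_n|\sigma_n),
\end{multline*}
where $g'$ ranges over all choices of $g$ and $(\alpha,\beta)$.
Each $g'(\cdot|\sigma)$ has mass at most two, by \eqref{eq:alpha}.

Changing one mark changes $\Phi_t$ at no more than two nodes.
On $E_{t-1}$, the vectors $\bar\xi(t-1)$ and $\Phi_t(\bar\xi(t))$ therefore differ in at most $3\varepsilon N$ places.
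For fixed $\xi$, the sum of $\prod_n g'(\xi'_n|\sigma_n)$ over all $\xi'$ within this distance of $\xi$ is at most
\begin{multline*}
    \sum_{|I|\leq3\varepsilon N}2^{|I|}\prod_{n\notin I}g'(\xi_n|\sigma_n)\\
    \leq \Big(\frac2\eta\Big)^{3\varepsilon N}\prod_{n=1}^N\big(g'(\xi_n|\sigma_n)+\eta\big).
\end{multline*}
Let $\mathcal G_{t-1}$ consist of the functions $g'+\eta$, restricted to $\mathcal M$ and listed with multiplicity.
This proves (b) and the bound on the size of the family.

To prove (a), let $\theta = 3\eta Q(T-t)$.
By \eqref{eq:alpha} and the induction hypothesis, $\alpha(\cdot|\sigma)$ is at most a mixture of $F$-images of laws in the sets $\mathcal C_t(\psi(\sigma,\sigma'_i))$, plus a measure of mass at most $\eta Q+\eta+(1+\eta)\theta$.
Convolution with a compound Poisson law turns this mixture into an element of $\mathcal C_{t-1}(\sigma)$, and preserves the mass of the remainder.
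Adding $\eta$ on $\mathcal M$ contributes at most $\eta Q$ more.
The total remainder is at most $\theta+3\eta Q$, which proves the claim.

\emph{Step 4: Conclusion.}
Call a mark $(z,j)$ \emph{accurate} if $|z^1/R-1| \leq \rho/2$ and $j \leq 64T$.
Suppose that a run is stable and has $\Err \leq c_0/\sqrt T$, which is less than $\rho/256$.
By \eqref{eq:marks-error} and Markov's inequality, at most $N/64$ marks of $\xi(0)$ violate the first condition.
At most $N/64$ violate the second, and at most $N/64$ are replaced in $\bar\xi(0)$.
Hence $\bar\xi(0)$ has at least $61N/64$ accurate marks.

Now unroll \eqref{eq:reference} for $t=0$.
The first $S$ coordinates of $\omega_0$ equal
\[
    \sum_{s=1}^T\big(A(\sigma^{s-1})\cdots A(\sigma^1)\big)^\top(V_s^z+r_s),
\]
where $V_s^z$ denotes the first $S$ coordinates of $V_s$, and the rounding errors satisfy $\norm{r_s}_1 \leq S$.
By Step 1, each matrix product has $\infty$-norm at most $\Gamma$.
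The first coordinate of $\omega_0/R$ is therefore within $S\Gamma T/R \leq \rho/2$ of a real compound Poisson variable.
The last coordinate of $\omega_0$ is that variable's number of jumps.
By Lemma~\ref{lem:poisson}, every law in $\mathcal C_0(\sigma)$ gives mass at most $7/8$ to the accurate marks.

Give weight two to accurate marks and weight one to the others.
By (a), each $g(\cdot|\sigma)$ has weighted mass at most $15/8+0.006$.
By (b), the probability in the theorem is at most
\[
    e^{\Delta NT}\,|\mathcal G_0|\;2^{-61N/64}\,(15/8+0.006)^N .
\]
Our choice of parameters and \eqref{eq:params} give $e^{\Delta NT}|\mathcal G_0| \leq e^{N/100}$.
The remaining factors are together at most $e^{-N/50}$.
\end{IEEEproof}

We now prove the two lemmas, with the parameters of Step 1.
The first says that the parts passed to the senders can be replaced by independent Poisson counts.
This is where we use that a header is chosen before its listeners are drawn.
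Write $\Poi(\nu;\lambda) = e^{-\lambda}\lambda^\nu/\nu!$.

\begin{lemma} \label{lem:decouple}
    Fix a round $t$.
    For each pair of histories $\sigma,\sigma'$ of length $t-1$, let $\kappa(\cdot,\cdot|\sigma,\sigma')$ be a measure on $\mathcal U\times\mathcal V$ of mass at most two.
    There is a family of at most $(H^2Q)^K$ pairs of nonnegative functions $(\alpha,\beta)$ with the following properties.
    Each $\alpha$ has the form
    \begin{equation} \label{eq:alpha}
        \alpha(u|\sigma) = \eta+\sum_{i=1}^K\lambda_i(\sigma)\sum_v\kappa(u,v|\sigma,\sigma'_i),
    \end{equation}
    where $\lambda_i(\sigma)\geq0$ and $\sum_i\lambda_i(\sigma) \leq 1+\eta$.

    Given histories $\sigma_1,\ldots,\sigma_N$ of the nodes, assign to each list $(u_n,v_n,p(n))_{n\leq N}$ the weight
    \[
        \textstyle\prod_n q_t(n,p(n))\,\kappa(u_n,v_n|\sigma_n,\sigma_{p(n)}).
    \]
    Let $\Pi(u,\nu)$ be the total weight of the lists with given $u_1,\ldots,u_N$ and given counts $\nu_{m,v} = |\{n : p(n)=m,\ v_n=v\}|$.
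    Then, for every $(u,\nu)$, some pair in the family satisfies
    \begin{equation} \label{eq:decouple}
        \Pi(u,\nu) \leq e^{3\eta QN}\prod_n\alpha(u_n|\sigma_n)\prod_{m,v}\Poi\big(\nu_{m,v};\beta(v|\sigma_m)\big).
    \end{equation}
\end{lemma}
\begin{IEEEproof}
    We first recall a bound on permanents; see \cite{soules} for sharper versions.
    If an $N\times N$ matrix $L$ has entries in $[0,b]$, then
    \begin{equation} \label{eq:permanent}
        \per L \leq e^{-N}\prod_{i=1}^N\Big(\sum_{n=1}^N L_{ni}+b(2+\ln N)\Big).
    \end{equation}
    Indeed, Br\`egman's theorem \cite{bregman} bounds the permanent of a zero-one matrix with column sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$, where a factor with $r_i=0$ is zero.
    The inequality $r! \leq e\sqrt r\,(r/e)^r$ gives $(r!)^{1/r} \leq (r+2+\ln N)/e$ for $1\leq r\leq N$.
    Apply this to a matrix of independent Bernoulli variables with means $L_{ni}/b$, and take expectations to obtain \eqref{eq:permanent}.

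    A history identifies its node, so we may write $q(\sigma,\sigma')$ for the corresponding value of $q_t$.
    Put $\tilde\kappa(u,v|\sigma,\sigma') = Nq(\sigma,\sigma')\,\kappa(u,v|\sigma,\sigma')$, which has mass at most $2\chi$.
    The family is indexed by two lists.
    The first is a list $\sigma'_1,\ldots,\sigma'_K$ of histories.
    It defines $\alpha$ through \eqref{eq:alpha} with $\lambda_i(\sigma) = Nq(\sigma,\sigma'_i)/K$, and we keep it only if $\sum_i\lambda_i(\sigma) \leq 1+\eta$ for all $\sigma$.
    The second is a list of $K$ pairs $(\hat\sigma_i,\hat u_i)$, and it defines
    \[
        \beta(v|\sigma') = 2\eta+\frac1K\sum_{i=1}^K\frac{\tilde\kappa(\hat u_i,v|\hat\sigma_i,\sigma')}{\alpha(\hat u_i|\hat\sigma_i)} .
    \]
    There are at most $(H^2Q)^K$ choices.

    Fix $\sigma_1,\ldots,\sigma_N$ and $(u,\nu)$.
    By Hoeffding's inequality, an average of $K$ independent variables in $[0,2\chi/\eta]$ is within $\eta$ of its mean, except with probability $1/(4NQ)$.
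    Draw the $\sigma'_i$ independently and uniformly from $\sigma_1,\ldots,\sigma_N$.
    The condition on the $\lambda_i$ depends only on the node that owns $\sigma$.
    A union bound over at most $2NQ$ events therefore gives a list that we keep and that satisfies
    \begin{equation} \label{eq:alpha-large}
        \alpha(u'|\sigma_n) \geq \frac1N\sum_{m,v}\tilde\kappa(u',v|\sigma_n,\sigma_m)
    \end{equation}
    for all $n$ and all $u'\in\mathcal U$.
    Next, define
    \[
        \beta^\star(v|\sigma_m) = \frac1N\sum_{n=1}^N\frac{\tilde\kappa(u_n,v|\sigma_n,\sigma_m)}{\alpha(u_n|\sigma_n)} .
    \]
    By \eqref{eq:alpha-large}, $\sum_{m,v}\beta^\star(v|\sigma_m) \leq N$.
    Draw the pairs $(\hat\sigma_i,\hat u_i)$ independently and uniformly from the pairs $(\sigma_n,u_n)$.
    The same union bound gives a list for which $\beta^\star+\eta \leq \beta \leq \beta^\star+3\eta$ at every $(v,\sigma_m)$.
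    In particular,
    \begin{equation} \label{eq:total-intensity}
        \textstyle\sum_{m,v}\beta(v|\sigma_m) \leq N+3\eta QN .
    \end{equation}

    We may assume that the counts $\nu$ sum to $N$, since otherwise $\Pi(u,\nu)=0$.
    List the pairs $(m,v)$, with multiplicities $\nu_{m,v}$, as $(m_i,v'_i)$ for $i=1,\ldots,N$.
    Set
    \[
        L_{ni} = \frac{\tilde\kappa(u_n,v'_i|\sigma_n,\sigma_{m_i})}{\alpha(u_n|\sigma_n)} \in [0,2\chi/\eta].
    \]
    Each assignment of these pairs to the nodes arises from exactly $\prod_{m,v}\nu_{m,v}!$ permutations.
    Therefore,
    \[
        \Pi(u,\nu) = \frac{\per L}{N^N\prod_{m,v}\nu_{m,v}!}\prod_n\alpha(u_n|\sigma_n).
    \]
    Column $i$ of $L$ sums to $N\beta^\star(v'_i|\sigma_{m_i})$.
    By \eqref{eq:permanent} and \eqref{eq:params},
    \[
        \frac{\per L}{N^N} \leq e^{-N}\prod_{m,v}\beta(v|\sigma_m)^{\nu_{m,v}} .
    \]
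    Combining this with \eqref{eq:total-intensity} proves \eqref{eq:decouple}.
\end{IEEEproof}

\begin{lemma} \label{lem:poisson}
    Let $J$ be Poisson with mean $\lambda$, and let $X = X_1+\cdots+X_J$, where the $X_i$ are real, identically distributed, and independent of each other and of $J$.
    Then
    \[
        \Prob\big[\,|X-1|\leq\rho,\ J\leq64T\,\big] \leq 7/8 .
    \]
\end{lemma}
\begin{IEEEproof}
    We may assume that $\Prob[|X-1|\leq\rho]>7/8$.
    For $|s| \leq 1/(4\rho)$, we then have $|\E e^{\mathrm{i}s(X-1)}-1| \leq |s|\rho+1/4 \leq 1/2$.
    This expectation equals $e^{\phi(s)}$, where
    \[
        \phi(s) = \lambda\,\E(e^{\mathrm{i}sX_1}-1)-\mathrm{i}s .
    \]
    Since $\phi$ is continuous and $\phi(0)=0$, it is the principal logarithm of $e^\phi$ on this interval.
    Hence $|\phi(s)| \leq \ln2<1$.

    Take $s = 1/(4\rho) = 17.5\sqrt T$.
    Real and imaginary parts give $\lambda\E(1-\cos sX_1) \leq 1$ and $\lambda\E\sin sX_1 \geq s-1$.
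    Using $\sin^2 \leq 2(1-\cos)$, we obtain $(s-1)^2 \leq 2\lambda$, so $\lambda>128T$.
    Chebyshev's inequality now gives $\Prob[J\leq64T] \leq 4/\lambda \leq 1/32$.
\end{IEEEproof}

\section{Consequences}
We first combine the bounds into a relation between header size and time.
\begin{corollary}
    Fix $S\geq3$ and consider the uniform network.
    Let $T^\star$ be the least $T$ for which some linear protocol with $B$-bit headers has, with probability at least $1/2$, a $(T+2)$-stable run with $\Err \leq 1/N$ at Node 1.
    There are positive constants $\gamma,c_1,C_2$, depending only on $S$, such that for $C_2\ln^3N \leq B \leq N$,
    \[
        c_1\Big(\frac{N}{B\ln N}\Big)^{\gamma} \leq T^\star \leq C_2\,\frac{N\ln^6N}{B}.
    \]
\end{corollary}
\begin{IEEEproof}
    If \eqref{eq:range} holds with $\chi=1$ and $\Gamma=T+2$, then $c_0/\sqrt T \geq 1/N$, and Theorem~\ref{th:main} rules out such a protocol.
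    This gives the lower bound with $\gamma = 1/(2CS)$.
    For the upper bound, use Proposition~\ref{prop:dict} with $r=\Theta(\log N)$ and $k = \Theta(B/\log^3N)$.
\end{IEEEproof}

We now return to optimization, with quadratic costs like those in the experiments of \cite{dtgo}.
Let $f_n(x) = \frac12(x-a_n)^2$, where the $a_n$ are independent and uniform on $\{-\zeta,\zeta\}$.
The parameter $\zeta$ measures data heterogeneity.
Let $x^\star$ be the minimizer of $f$.
\begin{corollary}
    Consider a first-order method that acts on these costs as a linear protocol on a $\chi$-spread network.
    Suppose that \eqref{eq:range} holds and that the run is $\Gamma$-stable with probability at least $1/2$.
    Then the output $\hat x$ of every node satisfies
    \[
        \E(\hat x-x^\star)^2 \geq \frac{c_0^2}{4}\cdot\frac{\zeta^2}{NT}.
    \]
    The same holds if the gradients carry additive zero-mean noise that is independent of the links, seeds and inputs.
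\end{corollary}
\begin{IEEEproof}
    Given the links and seeds, the noiseless squared error has mean $\zeta^2\norm{w-\one/N}_2^2 \geq \zeta^2\Err^2/N$.
    By Theorem~\ref{th:main}, $\Err>c_0/\sqrt T$ with probability at least $1/2-e^{-N/100} \geq 1/4$.
    Noise does not change the conditional mean of $\hat x$, so Jensen's inequality covers the noisy case.
\end{IEEEproof}

This applies to DT-GO whenever its corrected stepsizes lie in $[0,1]$.
On these costs, it is then a $1$-stable protocol with $S=2$ and $B=0$.
A warm-up of any length counts as a random seed, because its links are independent of the later ones.
There is no conflict with \cite{dtgo,dtgo_tv}, whose guarantees assume fixed limiting weights.

For comparison, suppose that out-degrees are known on the uniform network, and that each node gets one independent gradient of variance $\sigma^2$ per round.
Nodes can estimate $a_n$ during $T/2$ rounds and then run the protocol of Proposition~\ref{prop:push}.
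Once $T$ exceeds a constant multiple of $\log N$, the mean squared error given the links is $\mathcal{O}(\sigma^2/(NT))+\zeta^2e^{-\Omega(T)}$ with probability $1-2/N$.
Heterogeneity thus decays geometrically with out-degrees.
Without them, in the range \eqref{eq:range}, it remains at the order of the leading statistical term.

\section{Conclusions}
We have shown that unknown out-degrees are costly even when every node hears a uniformly random node.
Stable linear protocols with constantly many registers and $N^{1-\delta}$ header bits cannot improve on the order $1/\sqrt T$ of plain gossip for polynomially many rounds.
Either one bit of out-degree information per round or a header of $N$ bits brings the time to reach error $1/N$ down to a polylogarithm.
The lower bound does not cover nonlinear protocols, coefficients that depend on the data, or memory and amplification beyond the range \eqref{eq:range}.
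Removing these restrictions, and finding the exact power of $N/B$ in the time bound, remain open.

\begin{thebibliography}{99}
\bibitem{tsitsiklis} J.~N. Tsitsiklis, ``Problems in decentralized decision making and computation,'' Ph.D. dissertation, MIT, 1984.
\bibitem{kempe} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, 2003.
\bibitem{nedic_olshevsky} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{fagnani} F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, 2008.
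\bibitem{frasca} P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{mai} V.~S. Mai and E.~H. Abed, ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in \emph{Proc. ACC}, 2016.
\bibitem{xi} C.~Xi, V.~S. Mai, R.~Xin, E.~H. Abed, and U.~A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{dtgo} T.~Ortega and H.~Jafarkhani, ``Decentralized optimization in networks with arbitrary delays,'' in \emph{Proc. IEEE ICC}, 2024, arXiv:2401.11344.
\bibitem{dtgo_tv} T.~Ortega and H.~Jafarkhani, ``Decentralized optimization in time-varying networks with arbitrary delays,'' arXiv:2405.19513, 2024.
\bibitem{pulm} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
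\bibitem{hendrickx} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{kuhn} F.~Kuhn and R.~Oshman, ``The complexity of data aggregation in directed networks,'' in \emph{Proc. DISC}, 2011.
\bibitem{karp} R.~Karp, C.~Schindelhauer, S.~Shenker, and B.~V\"ocking, ``Randomized rumor spreading,'' in \emph{Proc. FOCS}, 2000.
\bibitem{doerr} B.~Doerr and A.~Kostrygin, ``Randomized rumor spreading revisited,'' in \emph{Proc. ICALP}, 2017.
\bibitem{chatterjee} S.~Chatterjee and A.~Dembo, ``Nonlinear large deviations,'' \emph{Adv. Math.}, vol.~299, 2016.
\bibitem{han} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.
\bibitem{soules} G.~W. Soules, ``New permanental upper bounds for nonnegative matrices,'' \emph{Linear Multilinear Algebra}, vol.~51, 2003.
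\bibitem{bregman} L.~M. Br\`egman, ``Some properties of nonnegative matrices and their permanents,'' \emph{Soviet Math. Dokl.}, vol.~14, 1973.
\end{thebibliography}

\end{document}
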